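\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmin}{b_{\min}}

\begin{document}
\title{Passive Haptic Rendering of Fractional-Order Viscoelasticity on a Frequency Band: Least Damping and Optimal Linear Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity bounds for viscoelastic rendering are usually derived after a discretization has been chosen. This study optimizes over the discretization. We consider a one-degree-of-freedom mass--damper interface in bilateral contact, with sampling period $T$ and a zero-order hold. Fidelity means that the reflection coefficient between the rendered and the desired impedance is at most $\eps$ in magnitude up to a frequency $\Omega$. Above $\Omega$, only passivity is required. For the fractional-order standard linear solid with nonnegative coefficients, we find in closed form the least device damping over all linear time-invariant virtual environments, for every $T$, $\Omega$ and $\eps$. The optimizer is unique and is built from a ratio of hypergeometric functions. Finite-memory filters approach it on interior subbands with no additional damping. The known Gr\"unwald--Letnikov bound is the limit $\eps\to0$. For fixed $\eps$ and $\Omega$, a fractional element of order $\alpha$ needs damping of order $T$ instead of $T^{1-\alpha}$. We also give a single discretization that is within a factor $3/2$ of optimal for every material with completely monotone relaxation when $\eps\le0.075$. Finally, for $\eps\le e^{-\pi}$ and $\Omega\le2/T$, nonlinear and time-varying algorithms that reproduce a stress relaxation test on the band to relative error $\eps$ can save at most an absolute constant factor.
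\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{haptic} simulator of soft tissue has to feel like the tissue, and it has to remain stable in the hand of any user. Fractional-order~(FO) models serve the first goal, because they describe creep and relaxation over many time scales with few parameters. The second goal is normally met by keeping the interface passive. Since sampling generates energy, passivity requires physical damping in the device, and the available damping limits what can be rendered~\cite{CS,CB}.

Gemalmaz, Tolasa and Patoglu~\cite{GTP} recently studied this limit for the FO standard linear solid~(FO-SLS). Its force--position transfer function is
\begin{equation}\label{eq:sls}
G(s)=\Psi(s^\alpha),\qquad \Psi(d)=K_0+\frac{K_1B_1d}{K_1+B_1d}.
\end{equation}
They discretize $s^\alpha$ by a truncated Gr\"unwald--Letnikov~(GL) sum. For long memory, their condition on the device damping $b$ becomes
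\begin{equation}\label{eq:gl}
b>b_{\rm GL}=\frac T2\,\Psi\big((2/T)^\alpha\big).
\end{equation}
They also point out that users excite the device mostly below 10~Hz. Condition~\eqref{eq:gl}, however, is decided at the Nyquist frequency, which is 500~Hz in their experiments.

This raises the question of how much of~\eqref{eq:gl} is due to the material and how much to the discretization. A designer is given a material, a frequency band and an error tolerance, and is free to choose the algorithm. The relevant limit is therefore the least damping with which \emph{some} virtual environment is both passive and accurate. An analysis of one discretization can only bound this quantity from above.

\medskip
\noindent\emph{Contributions:} We use the sampled-data model of~\cite{CS,GTP} and the fidelity measure~\eqref{eq:fid}, with tolerance $\eps$ on the band $|\omega|<\Omega$.
\begin{itemize}
\item[(i)] For the FO-SLS model with $K_0\ge0$ and $K_1,B_1>0$, the least damping over all linear time-invariant~(LTI) virtual environments is exactly $\frac T2\Psi(\Lambda)$, where $\Lambda$ is an explicit function of $\alpha,\eps,\Omega,T$ (Theorem~\ref{thm:exact}). Unlike $(2/T)^\alpha$, the number $\Lambda$ stays bounded as $T\to0$. We identify the unique optimizer and show that the same threshold governs finite-memory approximation.
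\item[(ii)] For every material $G$ with completely monotone relaxation, one explicit discrete derivative meets the tolerance with damping $\frac T2G(\sigma)$, where $\sigma\approx\frac\Omega\pi\ln\frac1\eps$ under fast sampling. For $\eps\le0.075$, every LTI virtual environment needs at least two thirds of this value (Theorem~\ref{thm:all}).
\item[(iii)] For $\eps\le e^{-\pi}$ and $\Omega\le2/T$, the same quantity is necessary, up to an absolute constant, for nonlinear and time-varying algorithms. This holds even if they are judged only by their relative error on the band in one stress relaxation test (Theorem~\ref{thm:nl}).
\end{itemize}

\section{Related Work}

\subsection{Passivity of Haptic Rendering}

Colgate and Schenkel~\cite{CS} characterized passivity for a given LTI virtual environment. Their test has been applied to FO models in~\cite{TP,GTP}. Colgate and Brown~\cite{CB} observed that velocity filtering enlarges the range of renderable impedances, and Colonnese \emph{et al.}~\cite{Col} analyzed the accuracy of filtered springs and dampers. These works fix the structure of the filter.

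Limits that hold for all controllers are known in other settings. Griffiths \emph{et al.}~\cite{GGF} derived a conflict between performance and passivity from Bode's integral relations for continuous-time compensation of device dynamics. Kenanoglu and Patoglu~\cite{KP} bounded the stiffness that a series elastic actuator can render passively. Nonlinear schemes enforce passivity by monitoring energy~\cite{HR,KBR}, and the first step in our proof of Theorem~\ref{thm:nl} is the force bounding argument of~\cite{KBR}. To our knowledge, the least damping needed to render a viscoelastic material to a given accuracy has not been determined before.

\subsection{Broadband Matching and Discretization}

We reduce the rendering problem to broadband matching, the subject of Bode~\cite{Bode} and Fano~\cite{Fano}. After the reduction, the case of an ordinary dashpot is a form of Bode's classical bound. Measuring mismatch in the hyperbolic metric follows Helton~\cite{Helton}, whose theory treats general matching problems through operator conditions. Sum rules and convex programs for passive approximation on a band appear in~\cite{Iva}. The closed-form fractional optimum and the bound uniform over materials appear to be new in that setting as well. Our construction uses two classical tools, the Schwarz triangle map and the Green transform~\cite{Hille}. Discretizing a transfer function by substituting a discrete derivative for $s$ is the principle of Lubich's convolution quadrature~\cite{Lubich}.

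\section{Preliminaries}

Let $\Cp=\{\Re s>0\}$. A function is \emph{positive real} if it is analytic in $\Cp$, real on the positive axis, and has positive real part. Values on the imaginary axis are nontangential limits, which exist almost everywhere~(a.e.). The point $\infty$ counts as a boundary point.

\subsection{Viscoelastic Materials}

A \emph{material} is a nonconstant function
\begin{equation}\label{eq:relax}
G(s)=K_0+B_0s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,dM(\lambda),
\end{equation}
where $K_0,B_0\ge0$ and $M$ is a nonnegative measure with $\int dM/(1+\lambda)<\infty$. These are the models with completely monotone relaxation, with pure springs excluded. An equivalent description is the creep representation~\cite[Thm.~7.3]{SSV}
\begin{equation}\label{eq:creep}
\frac1{G(s)}=J_0+\int_{[0,\infty)}\frac{dJ(\lambda)}{s+\lambda},
\end{equation}
where $J_0\ge0$ and $J$ is a nonnegative measure with $\int dJ/(1+\lambda)<\infty$. The impedance $Z(s)=G(s)/s$ is positive real, and $\Re Z(i\omega)>0$ for $\omega\ne0$. On the positive axis, both $G(s)$ and $s/G(s)$ are nondecreasing.

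For the FO-SLS model we assume throughout that $0<\alpha\le1$, $K_0\ge0$, $0<K_1\le\infty$ and $B_1>0$. It is then a material. The truncated fits with $K_0<0$ reported in~\cite{GTP} lie outside this class.

\subsection{Sampled-Data System}

The device obeys $m\ddot x+b\dot x+F=f_h$, where $f_h$ is the force of the hand, $m\ge0$ and $b>0$. It is at rest at $x=0$ for $t\le0$. A \emph{renderer} is any rule that computes a force $F_k$ from $k$ and the samples $x_j=x(jT)$, $j\le k$. This force is held on $[kT,(k+1)T)$. The renderer is \emph{passive} on the device if $\int_0^t f_h\dot x\ge0$ for all smooth motions and all $t$. Put
\[
s_0=\frac2T,\qquad w=z^{-1}=\frac{s_0-s}{s_0+s}.
\]
We use this map to identify functions on $|w|<1$ with functions on $\Cp$. To an LTI renderer $H=\sum_{j\ge0}h_jw^j$ we associate the \emph{rendered impedance}
\begin{equation}\label{eq:P}
P=b+\frac{Tw}{1-w}\,H .
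\end{equation}
It maps the mean of $\dot x$ over each sampling interval to the mean of $b\dot x+F$ over the same interval. Thus it includes the device damping and the delay of the hold. The inertia is left uncompensated. The next lemma restates the criterion of~\cite{CS}.

\begin{lemma}\label{lem:pr}
A renderer is passive if and only if, for every $k$ and all real increments $u_j=x_{j+1}-x_j$,
\begin{equation}\label{eq:energy}
\sum_{j=0}^k\Big(\frac bT u_j^2+F_ju_j\Big)\ge0 .
\end{equation}
Eqn.~\eqref{eq:P} is a bijection between passive LTI renderers and positive real functions with $P(s_0)=b$.
\end{lemma}

\begin{proof}
For $kT<t\le(k+1)T$, take $x(t)-x_k$ as the last increment $u_k$. The work is $\frac m2\dot x(t)^2+b\int_0^t\dot x^2+\sum F_ju_j$. By the Cauchy--Schwarz inequality, it is at least the sum in~\eqref{eq:energy}. That sum is approached by nearly piecewise linear motions through the same samples that end at rest. This proves the first claim.

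For an LTI renderer, the sequence $bu_j+TF_j$ is the convolution of $u$ with the coefficients of $P$. By the Carath\'eodory--Toeplitz theorem, \eqref{eq:energy} holds exactly when this series converges in $|w|<1$ and has nonnegative real part. Its value at $w=0$ is $b$. Conversely, $H=(1-w)(P-b)/(Tw)$ is causal for any such $P$.
\end{proof}

\subsection{Rendering Fidelity}

Fix $\Omega>0$ and $0<\eps<1$. We call $P$ \emph{$\eps$-accurate} if
\begin{equation}\label{eq:fid}
\rho(P,Z):=\left|\frac{P(i\omega)-Z(i\omega)}{P(i\omega)+\overline{Z(i\omega)}}\right|\le\eps\qquad\text{for a.e. }|\omega|<\Omega .
\end{equation}
The mismatch $\rho$ is the magnitude of the reflection coefficient of network theory. It is also the pseudo-hyperbolic metric of $\Cp$, so it is invariant under M\"obius automorphisms of $\Cp$. Set
\[
\kappa=\frac1\pi\ln\frac1\eps .
\]
Condition~\eqref{eq:fid} places $P(i\omega)$ in the closed \emph{tolerance disc} with
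\begin{equation}\label{eq:disc}
\text{radius }\ r=\frac{\Re Z}{\sinh\pi\kappa}\qquad\text{and center }\ Z+\eps r .
\end{equation}
In particular,
\begin{equation}\label{eq:rel}
|P-Z|\le\frac{2\eps}{1-\eps}\,\Re Z .
\end{equation}
Thus both the impedance and its effective damping $\Re Z$ are reproduced with relative error at most about $2\eps$. By Lemma~\ref{lem:pr}, the \emph{least damping} over all passive LTI renderers is
\[
\bmin=\inf\{P(s_0):\ P\text{ is positive real and $\eps$-accurate}\}.
\]
The admissible functions form a convex set that contains $Z$. Hence every $b\in(\bmin,Z(s_0)]$ is achievable. For the FO-SLS model, $Z(s_0)=b_{\rm GL}$.

\begin{remark}
The variable $\omega$ is the bilinear frequency: a sinusoid of physical frequency $\omega'$ has $\omega=s_0\tan(\omega'T/2)$. At 10~Hz and a 1~kHz rate, the two differ by $0.033\%$. Since $\rho$ is a metric, a reference within mismatch $\eps_0<\min(\eps,1-\eps)$ of $Z$ has least damping between $\bmin(\eps+\eps_0)$ and $\bmin(\eps-\eps_0)$.
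\end{remark}

We assume no regularity of $P$ on the imaginary axis. The following facts take its place.

\begin{lemma}\label{lem:bd}
Let $P$ and $Z$ be positive real.
\begin{itemize}
\item[(a)] If $\gamma\ge0$ and $|\omega|^\gamma|P-Z|$ is essentially bounded on $|\omega|<\Omega$, then $s^\gamma(P-Z)$ is bounded near each point $i\omega$ with $|\omega|<\Omega$.
\item[(b)] If $\Phi$ is analytic near a boundary point and nonnegative on the boundary there, then $\Re(P\Phi)$ is bounded below near that point.
\item[(c)] A harmonic function on $\Cp$ that is bounded below near every boundary point is at least the Poisson integral of its boundary values.
\end{itemize}
\end{lemma}

\begin{proof}
Work in the disc. Functions with positive real part belong to the Hardy space $H^{1/2}$. For $g$ in any Hardy space, $\log|g|$ is at most the Poisson integral of its boundary values~\cite{Duren}. Applying this to $g=(s/(s+s_0))^\gamma(P-Z)$ gives~(a). For~(b), use $|P(w)|=O(1/(1-|w|))$ and $\Phi(w)=\Phi(w/|w|)+O(1-|w|)$. In~(c), the function is bounded below by compactness, and the Herglotz representation gives the claim.
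\end{proof}

\section{Least Damping for the Fractional-Order SLS Model}

\subsection{The Optimal Fractional Element}

An optimal renderer should use its full tolerance inside the band and dissipate nothing outside it. The impedance $Z_\alpha=s^{\alpha-1}$ has constant phase, so these two requirements confine $P/Z_\alpha$ to a fixed circle and a fixed line. This suggests a quotient of hypergeometric functions. Define
\begin{gather}
\nu=\frac\alpha2,\qquad \mu=\frac12+\frac1\pi\arcsin(\eps\cos\pi\nu),\qquad a=\frac{1-\nu-\mu+i\kappa}{2},\notag\\
C=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\left|\frac{\Gamma(a+\nu)\,\Gamma(1-a)}{\Gamma(a)\,\Gamma(1-a-\nu)}\right| .\label{eq:C}
\end{gather}
Then $\cos\pi\mu=-\eps\cos\pi\nu$ and $\frac12\le\mu\le1-\nu$, so $\Re a\ge0$. The variable
\[
\xi=\frac{\Omega^2}{\Omega^2+s^2}
\]
maps $\Cp$ onto the plane cut along $(-\infty,0]$ and $[1,\infty)$. The band corresponds to $\xi\ge1$. The \emph{outer arc}, consisting of $|\omega|>\Omega$ and $\infty$, corresponds to $\xi\le0$. With principal branches, let
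\begin{align*}
f_-(\xi)&={}_2F_1(a,\bar a;1-\nu;\xi), & W_-&=(1-\xi)^{\Re a}f_-,\\
f_+(\xi)&={}_2F_1(a+\nu,\bar a+\nu;1+\nu;\xi), & W_+&=(1-\xi)^{\Re a+\nu}f_+ .
\end{align*}
The replacement for $s^\alpha$ is
\begin{equation}\label{eq:D}
D(s)=C\,\Omega^\alpha\,\frac{W_+}{W_-}=s^\alpha\,\frac{C\xi^\nu f_+(\xi)}{f_-(\xi)} .
\end{equation}

\begin{lemma}\label{lem:element}
Let $P_\alpha=D/s$.
\begin{itemize}
\item[(a)] The functions $W_\pm$ are bounded in $\Cp$ and positive on the positive axis. They are analytic across the outer arc and real on it. Moreover, $W_-$ has no zeros in $\Cp$.
\item[(b)] For $0<|\omega|<\Omega$ we have $W_-\neq0$ and, with $r=\Re Z_\alpha/\sinh\pi\kappa$,
\begin{equation}\label{eq:normal}
P_\alpha=Z_\alpha+\eps r-r\,\overline{W_-}/W_- .
\end{equation}
\item[(c)] $P_\alpha$ is positive real, and $D(s)=O(|s|^\alpha)$ as $s\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
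The functions $f_-$ and $\xi^\nu f_+$ solve the hypergeometric equation
\begin{equation}\label{eq:ode}
\big(\xi^{1-\nu}(1-\xi)^{1-\mu}f'\big)'=|a|^2\,\xi^{-\nu}(1-\xi)^{-\mu}f .
\end{equation}
Its exponents are $0,\mu$ at $\xi=1$ and $a,\bar a$ at $\xi=\infty$. We use the standard connection formulas at these points~\cite[\S15.8]{DLMF}.

\emph{(a)} The exponents show that $W_\pm$ are bounded. The series $f_\pm$ have positive coefficients, so $W_\pm$ are real for $\xi<1$ and positive for $0\le\xi<1$. Suppose that $f_-(\xi_1)=0$ with $\vartheta=\arg\xi_1\in(0,\pi)$, and put $y(\tau)=f_-(\tau\xi_1)$. Multiplying~\eqref{eq:ode} by $\bar y$ and integrating by parts along the ray gives
\[
\int_0^1\tau^{1-\nu}(1-\tau\xi_1)^{1-\mu}|y'|^2\,d\tau+|a|^2\int_0^1\tau^{-\nu}\xi_1(1-\tau\xi_1)^{-\mu}|y|^2\,d\tau=0 .
\]
Here $\vartheta-\pi<\arg(1-\tau\xi_1)<0$. The nonzero values of both integrands therefore have arguments in the open interval
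\[
\big(-(1-\mu)(\pi-\vartheta),\ \vartheta+\mu(\pi-\vartheta)\big),
\]
which has length $\pi$. So the sum cannot vanish. Conjugation excludes zeros in the lower half-plane.

\emph{(b)} Let $g_0$ and $(1-\xi)^\mu g_1$ be the solutions of~\eqref{eq:ode} with $g_0,g_1$ analytic and equal to $1$ at $\xi=1$. Both $g_0$ and $g_1$ are real for $\xi>0$. The connection formula gives
\[
f_-=A_-g_0+A_-'(1-\xi)^\mu g_1,\qquad \xi^\nu f_+=A_+g_0+A_+'(1-\xi)^\mu g_1,
\]
where
\[
A_-=\frac{\Gamma(1-\nu)\Gamma(\mu)}{|\Gamma(1-a-\nu)|^2},\quad
A_+=\frac{\Gamma(1+\nu)\Gamma(\mu)}{|\Gamma(1-a)|^2},\quad
A_-'=\frac{\Gamma(1-\nu)\Gamma(-\mu)}{|\Gamma(a)|^2},\quad
A_+'=\frac{\Gamma(1+\nu)\Gamma(-\mu)}{|\Gamma(a+\nu)|^2}.
\]
By the reflection formula, $CA_+/A_-=R$ and $CA_+'/A_-'=R^{-1}$, where $R=|\sin\pi a/\sin\pi(a+\nu)|$.

Put $X=\sinh\pi\kappa+\eps\sin^2\pi\nu$ and $Y=\sin\pi\mu\sin\pi\nu$. From $\cos\pi\mu=-\eps\cos\pi\nu$ and $\eps=e^{-\pi\kappa}$ we obtain
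\[
2|\sin\pi a|^2=X-Y,\qquad 2|\sin\pi(a+\nu)|^2=X+Y,\qquad X^2-Y^2=\sinh^2\pi\kappa .
\]
With $\varrho=\sin\pi\nu/\sinh\pi\kappa$, it follows that $R^{\pm1}=1+\eps\varrho\sin\pi\nu\mp\varrho\sin\pi\mu$.

Let $0<\omega<\Omega$. Then $Z_\alpha=-ie^{i\pi\nu}|Z_\alpha|$ and $r=\varrho|Z_\alpha|$. The center of the tolerance disc is $c_0Z_\alpha$, where
\[
c_0=1+i\eps\varrho e^{-i\pi\nu}=1+\eps\varrho\sin\pi\nu-i\varrho\cos\pi\mu .
\]
Hence $c_0-R^{\pm1}=-i\varrho e^{\pm i\pi\mu}$. At these frequencies $\arg(1-\xi)=\pi$, so
\[
f_-=y_0+e^{i\pi\mu}y_1,\qquad C\xi^\nu f_+=Ry_0+R^{-1}e^{i\pi\mu}y_1
\]
with $y_0,y_1$ real. They do not both vanish, since they come from independent solutions. Therefore $f_-\ne0$, and
\[
c_0f_--C\xi^\nu f_+=-i\varrho\,(e^{i\pi\mu}y_0+y_1)=-i\varrho e^{i\pi\mu}\,\overline{f_-}.
\]
Multiplying by $Z_\alpha/f_-$ gives
\[
c_0Z_\alpha-P_\alpha=r\,e^{-i\pi(1-\nu-\mu)}\,\overline{f_-}/f_-=r\,\overline{W_-}/W_- .
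\]
Negative frequencies follow by conjugation.

\emph{(c)} The estimate at $s=0$ holds because $f_-(1)=A_-\ne0$. By~(a), $P_\alpha$ is analytic in $\Cp$. By~(b), it has positive real part for $0<|\omega|<\Omega$. On the outer arc it is meromorphic and imaginary, and it vanishes at $\infty$. For $\omega>\Omega$ we have $D=C\omega^\alpha(-\xi)^\nu f_+/f_-$, and the Wronskian of~\eqref{eq:ode} gives
\[
\frac{d}{d\xi}\,\frac{(-\xi)^\nu f_+}{f_-}=-\frac{\nu(-\xi)^{\nu-1}(1-\xi)^{\mu-1}}{f_-^2}<0 .
\]
The zeros of $f_-$ are simple, and $\xi$ increases with $\omega$. So at a pole $\omega_j$ we have $D\sim d_j/(\omega-\omega_j)$ with $d_j>0$, and $P_\alpha$ has the positive residue $d_j/\omega_j$. Thus $\liminf\Re P_\alpha\ge0$ at every boundary point other than $0$ and $\pm i\Omega$.

Near $s=\pm i\Omega$, write $-\xi=\ell e^{i\psi}$ with $|\psi|\le\pi$ and $\ell$ large. For some $A\ne0$,
\[
f_-=A(-\xi)^{-a}\big(1+O(1/\ell)\big)+\bar A(-\xi)^{-\bar a}\big(1+O(1/\ell)\big).
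\]
Choose $\ell_n\to\infty$ with $A\ell_n^{-i\kappa/2}>0$. On $|\xi|=\ell_n$ we then have $|W_-|=2|A|\cosh(\kappa\psi/2)+o(1)$. Hence $P_\alpha$ is uniformly bounded on these arcs, which shrink to $\pm i\Omega$.

Fix $1-\alpha<\gamma<1$ and $\eta>0$. The harmonic function $\Re P_\alpha+\eta\Re s^{-\gamma}$ tends to $+\infty$ at $s=0$. Apply the minimum principle to it on $\Cp\cap\{|\xi|<\ell_n\}$. At any fixed point, the harmonic measure of the shrinking arcs tends to zero. Letting $n\to\infty$ and then $\eta\to0$ gives $\Re P_\alpha\ge0$. The inequality is strict because $P_\alpha>0$ on the positive axis.
\end{proof}

\subsection{The Exact Bound}

Eqn.~\eqref{eq:normal} shows that $P_\alpha$ lies on the boundary of the tolerance disc, and that the inward normal there has the direction of $1/W_-^2$. The analyticity of $W_-$ turns this into a proof of optimality.

\begin{theorem}\label{thm:exact}
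Consider the FO-SLS model with $0<\alpha\le1$, $K_0\ge0$, $0<K_1\le\infty$ and $B_1>0$. For all $T,\Omega>0$ and $0<\eps<1$, the least damping over all passive, $\eps$-accurate LTI renderers is
\begin{equation}\label{eq:main}
\bmin=\frac{K_0T}{2}+\frac T2\,\frac{K_1B_1\Lambda}{K_1+B_1\Lambda},
\end{equation}
where, with $\xi_0=\Omega^2T^2/(4+\Omega^2T^2)$,
\[
\Lambda=D(2/T)=C\,\Omega^\alpha(1-\xi_0)^\nu\,\frac{{}_2F_1(a+\nu,\bar a+\nu;1+\nu;\xi_0)}{{}_2F_1(a,\bar a;1-\nu;\xi_0)} .
\]
It is attained by exactly one renderer, whose rendered impedance is $P_*=\Psi(D(s))/s$.
\end{theorem}

\begin{proof}
\emph{Attainment.} Let
\[
\mathcal M_s(\zeta)=\frac{\Psi(s\zeta)}{s}=\frac{K_0}{s}+\Big(\frac s{K_1}+\frac1{B_1\zeta}\Big)^{-1}.
\]
Then $Z=\mathcal M_s(Z_\alpha)$ and $P_*=\mathcal M_s(P_\alpha)$, so $P_*$ is positive real. For $s=i\omega\neq0$, the map $\mathcal M_s$ is an automorphism of $\Cp$. It carries the tolerance disc of $Z_\alpha$ onto that of $Z$. Hence $P_*$ is $\eps$-accurate, and $P_*(s_0)$ is the right-hand side of~\eqref{eq:main}.

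\emph{A supporting inequality.} Put
\[
V=(1+B_1D/K_1)\,W_-=W_-+(B_1/K_1)\,C\Omega^\alpha W_+ .
\]
This function is bounded in $\Cp$, positive at $s_0$, and analytic and real on the outer arc. Also,
\[
P_*V^2=V\,(K_0V+B_1C\Omega^\alpha W_+)/s
\]
is bounded away from $s=0$ and imaginary on the outer arc. We have $\mathcal M_s'(P_\alpha)=B_1(1+B_1D/K_1)^{-2}$. By conformality and~\eqref{eq:normal}, the inward normal of the tolerance disc at $P_*(i\omega)$ has the direction of $1/V^2$. Therefore
\begin{equation}\label{eq:support}
\Re\big[(\zeta-P_*)V^2\big]\ge0
\end{equation}
for every $\zeta$ in the tolerance disc when $0<|\omega|<\Omega$. On the outer arc, \eqref{eq:support} holds whenever $\Re\zeta\ge0$.

\emph{Optimality.} Let $P$ be positive real and $\eps$-accurate. To avoid the band edges, construct $P_*$ and $V$ for a smaller band $\Omega'<\Omega$, and set
\[
h=\Re\big[(P-P_*)V^2\big].
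\]
By~\eqref{eq:support}, $h\ge0$ a.e. on the boundary. We claim that $h$ is bounded below near every boundary point except $0$. For $|\omega|\ge\Omega$ and at $\infty$, this is Lemma~\ref{lem:bd}(b). For $|\omega|<\Omega$, note that $\Re Z\le B_1|\omega|^{\alpha-1}$. By~\eqref{eq:rel} and Lemma~\ref{lem:bd}(a), $s^{1-\alpha}(P-Z)$ is locally bounded there, which proves the claim.

Near $0$ we also have $P_*-Z=(\Psi(D)-\Psi(s^\alpha))/s=O(|s|^{\alpha-1})$, so $h=O(|s|^{\alpha-1})$. Lemma~\ref{lem:bd}(c) therefore applies to $h+\eta\Re s^{-\gamma}$ for $1-\alpha<\gamma<1$ and $\eta>0$. Letting $\eta\to0$ gives $h\ge0$ in $\Cp$. Letting $\Omega'\to\Omega$ gives the same inequality for the original $P_*$ and $V$.

At $s=s_0$ this reads $P(s_0)\ge P_*(s_0)$. If equality holds, the nonnegative harmonic function $h$ has an interior zero. Then $(P-P_*)V^2$ is constant and vanishes at $s_0$, so $P=P_*$.
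\end{proof}

\begin{remark}
Define
\begin{equation}\label{eq:sigma}
\theta(s)=\arctan\frac\Omega s,\qquad \delta(s)=s\tanh\kappa\theta(s),\qquad
\sigma=\delta(s_0)=\frac2T\tanh\Big(\kappa\arctan\frac{\Omega T}2\Big).
\end{equation}
For $\alpha=1$ we have $\xi=\sin^2\theta$, $C=\kappa$, $f_-=\cosh\kappa\theta$ and $f_+=\sinh\kappa\theta/(\kappa\sin\theta)$. Hence $D=\delta$ and $\Lambda=\sigma$. Table~\ref{tab:cases} lists the resulting FO and integer-order~(IO) bounds. For example, the classical Kelvin--Voigt bound $K_0T/2+B_1$ of~\cite{CS} becomes $K_0T/2+B_1\tanh(\kappa\arctan(\Omega T/2))$.
\end{remark}

\begin{table}[t]
\centering
\caption{Exact least damping for common viscoelastic models.}
\label{tab:cases}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{llll}
\hline
Model & Parameters & $\bmin$, FO model & $\bmin$, IO model\\
\hline
SLS & -- & $\dfrac T2\Big(K_0+\dfrac{K_1B_1\Lambda}{K_1+B_1\Lambda}\Big)$ & $\dfrac T2\Big(K_0+\dfrac{K_1B_1\sigma}{K_1+B_1\sigma}\Big)$\\
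Kelvin--Voigt & $K_1=\infty$ & $\dfrac T2(K_0+B_1\Lambda)$ & $\dfrac T2(K_0+B_1\sigma)$\\
Maxwell & $K_0=0$ & $\dfrac T2\,\dfrac{K_1B_1\Lambda}{K_1+B_1\Lambda}$ & $\dfrac T2\,\dfrac{K_1B_1\sigma}{K_1+B_1\sigma}$\\[1mm]
\hline
\end{tabular}
\end{table}

\subsection{Finite Memory and Limiting Cases}

The optimizer has infinite memory. It can be truncated with a triangular window without changing the damping that it needs.

\begin{corollary}\label{cor:fir}
In the setting of Theorem~\ref{thm:exact}, let $0<b\le b_{\rm GL}$. Then $b\ge\bmin$ if and only if, for every small $\eta>0$, some finite-memory LTI renderer is passive on the device and has $\rho(P,Z)\le\eps+\eta$ for $\eta\le|\omega|\le\Omega-\eta$. In that case, memory length $N$ gives mismatch at most $\eps+O(1/N)$ on each fixed subband of this form.
\end{corollary}

\begin{proof}
Let $b\ge\bmin$, and let $P$ be a convex combination of $P_*$ and $Z$ with $P(s_0)=b$. The function $Q=P-K_0/s=\sum_{j\ge0} q_jw^j$ is positive real. Define
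\[
H_N=K_0+\frac{1-w}{T}\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)q_jw^{j-1}.
\]
Its rendered impedance is $K_0/s+Q_N$, where $Q_N$ is the Fej\'er mean of $Q$. The Fej\'er kernel is nonnegative, so $H_N$ is passive for every $N$.

The function $Q$ is analytic across $0<|\omega|<\Omega$. Split its Herglotz measure into a part with smooth density and a part supported away from the subband. The first part has Fej\'er error $O(1/N)$ because its coefficients decay rapidly. So does the second, because the Fej\'er error of the kernel $(1+\zeta)/(1-\zeta)$ is
\[
\frac{2\zeta(1-\zeta^{N+1})}{(N+1)(1-\zeta)^2}.
\]

Conversely, take such renderers with $\eta_n\to0$. Along a subsequence, their impedances $P_n$ converge locally uniformly to a positive real $P$ with $P(s_0)=b$. The bounded functions $(P_n-b)/(P_n+b)$ then converge weakly in $L^2$ of the unit circle. On any fixed subband, a mismatch bound confines their values to closed discs. This constraint is closed and convex, so it passes to weak limits. Hence $P$ is $\eps$-accurate and $b\ge\bmin$.
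\end{proof}

\begin{corollary}\label{cor:limits}
Fix $\alpha$ and $\Omega$.
\begin{itemize}
\item[(a)] For fixed $T$, we have $\Lambda\to(2/T)^\alpha$ and $\bmin\to b_{\rm GL}$ as $\eps\to0$.
\item[(b)] For fixed $\eps$, we have $\Lambda=C\Omega^\alpha(1+O(T^2))$ as $T\to0$. The constant satisfies
\[
C\sim\frac{\Gamma(1-\alpha/2)}{\Gamma(1+\alpha/2)}\Big(\frac{\ln(1/\eps)}{2\pi}\Big)^{\alpha}\qquad(\eps\to0).
\]
\end{itemize}
\end{corollary}

\begin{proof}
For~(a), we have $P_\alpha(s_0)\le Z_\alpha(s_0)$ by optimality. The weak limit argument above shows that every subsequential limit of $P_\alpha$ equals $Z_\alpha$ a.e. on the band, and hence throughout $\Cp$. Part~(b) follows from $\xi_0=O(T^2)$ and from Stirling's formula in~\eqref{eq:C}.
\end{proof}

For the fractional element $B_1s^\alpha$, the least damping at fixed fidelity is thus asymptotic to $\frac12CB_1\Omega^\alpha T$. The GL discretization needs $2^{\alpha-1}B_1T^{1-\alpha}$.

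\section{Least Damping for General Viscoelastic Materials}

\subsection{A Discretization for All Materials}

The function $\delta$ in~\eqref{eq:sigma} does not depend on the material. We show that substituting it for $s$ is nearly optimal for all materials at once. Note that $\theta$ maps $\Cp$ conformally onto the strip $0<\Re\theta<\pi/2$. The band goes to $\Re\theta=\pi/2$, and the outer arc goes to $\Re\theta=0$.

\begin{theorem}\label{thm:all}
For every material~\eqref{eq:relax}, all $T,\Omega>0$ and all $0<\eps<1$, the function $G(\delta(s))/s$ is positive real and $\eps$-accurate, and
\[
\Big(\frac54+\frac1{6\kappa^2}\Big)^{-1}\,\frac T2\,G(\sigma)\ \le\ \bmin\ \le\ \frac T2\,G(\sigma).
\]
In particular, the two bounds differ by a factor of at most $3/2$ when $\eps\le0.075$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By~\eqref{eq:relax},
\[
\frac{G(s\zeta)}s=\frac{K_0}s+B_0\zeta+\int\frac{dM(\lambda)}{s+\lambda/\zeta}.
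\]
For $\Re s\ge0$ and $s\neq0$, this is an analytic map of $\zeta\in\Cp$ into $\Cp$. Since $\tanh\kappa\theta$ is positive real, so is $G(\delta)/s$. On the band, $\rho(\tanh\kappa\theta,1)=|e^{-2\kappa\theta}|=\eps$. The Schwarz--Pick lemma gives $\rho(G(\delta)/s,Z)\le\eps$. The value at $s_0$ is $\frac T2G(\sigma)$.

\emph{Reduction to one retardation rate.} Let $P$ be positive real and $\eps$-accurate, with $P(s_0)=b$. Put
\[
Y=1/P,\qquad Y_0=1/Z,\qquad S=\sinh\kappa\theta,\qquad g=\tfrac12(1-e^{-2\kappa\theta}).
\]
Inversion preserves $\rho$, so on the band $Y$ lies in the tolerance disc of $Y_0$. We claim that
\begin{equation}\label{eq:dual}
\Re\big[(Y-Y_0)S^2\big]\le\Re Y_0\,\Re g\qquad\text{a.e. on the boundary}.
\end{equation}
On the outer arc, $\theta=i\tau$ and $-S^2=\sin^2\kappa\tau=\Re g$, so~\eqref{eq:dual} follows from $\Re Y\ge0$. On the band, $\theta=\pi/2+i\tau$. By~\eqref{eq:disc}, the left-hand side is at most $\Re Y_0\,(\eps\Re S^2+|S|^2)/\sinh\pi\kappa$. Here
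\[
2\Re S^2=\cosh\pi\kappa\cos2\kappa\tau-1,\qquad 2|S|^2=\cosh\pi\kappa-\cos2\kappa\tau .
\]
So this bound equals $\frac12\Re Y_0\,(1-\eps\cos2\kappa\tau)=\Re Y_0\,\Re g$.

As before, we construct $\theta$ for a band $\Omega'<\Omega$, suppress the prime, and let $\Omega'\to\Omega$ in the final inequality. The left-hand side of~\eqref{eq:dual} is then bounded above near every boundary point. On the original band this is Lemma~\ref{lem:bd}(a), since $\Re Y_0$ is bounded there by~\eqref{eq:creep}. Elsewhere it follows from Lemma~\ref{lem:bd}(b) with $\Phi=-S^2$ and from the boundedness of $Y_0S^2$. Indeed, $Y_0=O(1+|s|)$ and $S=O(1/(1+|s|))$. Lemma~\ref{lem:bd}(c) now gives
\[
\big(Y(s_0)-Y_0(s_0)\big)S(s_0)^2\le\frac1\pi\int_{\mathbb R}\frac{s_0\,\Re Y_0\,\Re g}{s_0^2+\omega^2}\,d\omega .
\]
Insert $\Re Y_0=\int\omega^2(\omega^2+\lambda^2)^{-1}dJ(\lambda)$. Partial fractions and the Poisson formula for the bounded function $g$ yield
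\begin{equation}\label{eq:L}
\frac1{s_0b}\le J_0+\int L(\lambda)\,dJ(\lambda),\qquad
L(\lambda)=\frac1{s_0+\lambda}+\frac{s_0g(s_0)-\lambda g(\lambda)}{S(s_0)^2(s_0^2-\lambda^2)} .
\end{equation}
By~\eqref{eq:creep}, it remains to prove that $(\sigma+\lambda)L(\lambda)\le\frac54+\frac1{6\kappa^2}$. By continuity we may assume $\lambda\ne0,s_0$.

\emph{The scalar estimate.} Put $v=\Omega/\lambda$ and $\phi=\phi(v)=v\coth(\kappa\arctan v)$. Let $v_0,\phi_0$ be the values at $\lambda=s_0$. Then
\[
\sigma=\frac\Omega{\phi_0},\qquad \lambda g(\lambda)=\frac\Omega{v+\phi},\qquad S(s_0)^2=\frac{v_0^2}{\phi_0^2-v_0^2}.
\]
Substitution in~\eqref{eq:L} gives
\[
\Omega L=\frac{vv_0}{v+v_0}+\frac{(\phi_0-v_0)v^2}{(v+v_0)(v+\phi)}\Big(1+\frac{\phi-\phi_0}{v-v_0}\Big).
\]
Multiplying by $(v+\phi_0)/(v\phi_0)$ and subtracting $1$, we obtain
\begin{equation}\label{eq:factor}
(\sigma+\lambda)L-1=\Big(1-\frac{v_0^2}{\phi_0^2}\Big)\cdot\frac v{v+\phi}\cdot\frac{\phi_0}{\phi+\phi_0}\cdot\frac{\phi^2-\phi_0^2}{v^2-v_0^2}.
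\end{equation}
With $\vartheta=\arctan v$ and $x=\kappa\vartheta$,
\[
\phi'(v)=\coth x-\frac{\kappa\sin\vartheta\cos\vartheta}{\sinh^2x},\qquad
x-\frac{2x^3}{3\kappa^2}\le\kappa\sin\vartheta\cos\vartheta\le x .
\]
Hence $\phi'>0$, and
\[
\frac{\phi\phi'}v\le1+\frac{1-x\coth x}{\sinh^2x}+\frac2{3\kappa^2}\,\frac{x^3\cosh x}{\sinh^3x}\le1+\frac2{3\kappa^2}.
\]
The last step uses Lazarevi\'c's inequality $\cosh x\le(\sinh x/x)^3$~\cite{Mit}. By the mean value theorem, the last factor in~\eqref{eq:factor} lies in $(0,1+\frac{2}{3\kappa^2}]$.

The product of the other three factors is at most $1/4$. If $v>v_0$, this follows from $\phi\ge v$ and $\phi\ge\phi_0$. If $v<v_0$, then $y=v/\phi$ is smaller than $y_0=v_0/\phi_0$, and the product is at most
\[
(1-y_0^2)\frac y{1+y}\le y_0(1-y_0)\le\frac14 .
\]
Thus $(\sigma+\lambda)L-1\le\frac14+\frac1{6\kappa^2}$, as required.
\end{proof}

\begin{remark}
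The device damping counts as part of the rendered material in~\eqref{eq:P}. If it should instead be felt in addition to the material, apply Theorem~\ref{thm:all} to $G(s)+bs$. A sufficient condition is then $b\ge\frac T2G(\sigma)/(1-\sigma T/2)$.
\end{remark}

\subsection{Nonlinear and Time-Varying Rendering}

The quantity $\frac T2G(\sigma)$ keeps its meaning without linearity and with ordinary relative error. Consider a stress relaxation test of depth $d\ne0$, with $x_0=0$ and $x_k=d$ for $k\ge1$. For any renderer, define from the resulting forces
\[
P_d=b+\frac Td\sum_{k\ge1}F_kw^k .
\]
For an LTI renderer, $P_d=P$.

\begin{theorem}\label{thm:nl}
Let $G$ be a material, $\Omega\le2/T$ and $\eps\le e^{-\pi}$. Suppose that a passive renderer, possibly nonlinear and time-varying, satisfies for one depth $d\ne0$
\begin{equation}\label{eq:test}
\limsup_{s\to i\omega}\,|P_d(s)/Z(s)-1|\le\eps\qquad\text{for all }|\omega|<\Omega .
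\end{equation}
Then $b\ge\frac1{400}\cdot\frac T2G(\sigma)$. Conversely, a passive LTI renderer satisfies~\eqref{eq:test} on a device with $b\le2\cdot\frac T2G(\sigma)$.
\end{theorem}

\begin{proof}
Taking $k=0$ in~\eqref{eq:energy} gives $F_0=0$. Following the test up to sample $k$ and then moving by $u$ gives $\frac bT(d^2+u^2)+F_ku\ge0$ for all $u$. Hence $|F_k|\le K|d|$ with $K=s_0b$. The series $P_d$ therefore converges, and
\begin{equation}\label{eq:growth}
|P_d(s)|\le b\,\frac{1+|w|}{1-|w|}\le\frac{K\,(1+|s|^2/s_0^2)}{\Re s}.
\end{equation}
The conclusion is continuous in $\Omega$, so we may shrink the band and assume~\eqref{eq:test} for $|\omega|\le\Omega$. Put
\[
\theta_1=\max\{\theta(s_0),1/\kappa\}\le1,\qquad s_1=\Omega\cot\theta_1\le s_0,\qquad q=K/G(s_1).
\]
The closure of the region $\theta_1/2<\Re\theta<\pi/2$ meets the imaginary axis only in $|\omega|\le\Omega$. So $P_d/Z$ is bounded on this region. On its edge $\Re\theta=\theta_1/2$,
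\[
|s|\le\Omega\cot(\theta_1/2)\le3s_1,\qquad \Re s=\frac{\Omega\sin\theta_1}{2|\sin\theta|^2}.
\]
By~\eqref{eq:creep} and $|s+\lambda|\ge(|s|+\lambda)/\sqrt2$, we also have there
\[
1/|Z(s)|\le\sqrt2\,|s|/G(|s|)\le3\sqrt2\,s_1/G(s_1).
\]
With~\eqref{eq:growth}, this gives $|P_d/Z|\le85q\,|\sin\theta/\sin\theta_1|^2$ on that edge. Since $\Re\sin\theta\ge0$, the bounded analytic function
\[
E=\frac{1-P_d/Z}{\big(1+\sqrt{85q}\,\sin\theta/\sin\theta_1\big)^2}
\]
has modulus at most $1$ on that edge. Its upper limit in modulus on the band is at most $\eps$. The three lines theorem gives
\[
|E(s_1)|\le\eps^{\theta_1/\pi}=e^{-\kappa\theta_1}\le1/e .
\]
On the other hand, $|P_d(s_1)/Z(s_1)|\le2q$ by~\eqref{eq:growth}. Thus $e(1-2q)\le(1+\sqrt{85q})^2$, which forces $q>1/250$. Finally, $\sigma\le\min(s_0,\kappa\Omega)$ gives $s_1\ge\sigma\cot1\ge0.64\,\sigma$. Hence $K\ge0.64\,G(\sigma)/250\ge G(\sigma)/400$.

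For the converse, use the renderer of Theorem~\ref{thm:all} with tolerance $\eps^2$. This at most doubles $\sigma$, and so at most doubles $G(\sigma)$. By~\eqref{eq:rel}, $|P/Z-1|\le\eps$ a.e. on the band. Since $P/Z\in H^{1/4}$, the Poisson estimate used in Lemma~\ref{lem:bd}(a) gives~\eqref{eq:test}.
\end{proof}

The constant $1/400$ is not optimized. The theorem settles the order of the required damping, and leaves room for nonlinear schemes to gain a constant factor.

\section{Numerical Illustration}

Take the sampling rate and the band discussed in~\cite{GTP}, namely $T=1$~ms and $\Omega=2\pi\cdot10$~rad/s. Let $\eps=e^{-\pi}\approx0.043$. Then $\sigma\approx63$~s$^{-1}$, whereas $2/T=2000$~s$^{-1}$.

Eqns.~\eqref{eq:gl} and~\eqref{eq:main} depend on $B_1$ only through $B_1(2/T)^\alpha$ and $B_1\Lambda$, respectively. Whenever the device limits $B_1$, the optimal discretization therefore multiplies that limit by $(2/T)^\alpha/\Lambda$. Table~\ref{tab:gain} lists this factor.

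\begin{table}[h]
\centering
\caption{Gain over the GL bound for a 10~Hz band, a 1~kHz rate and $\eps=e^{-\pi}$ (rounded).}
\label{tab:gain}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\hline
$\alpha$ & 0.25 & 0.5 & 0.75 & 1\\
\hline
$C$ & 0.96 & 0.94 & 0.95 & 1\\
$(2/T)^\alpha/\Lambda$ & 2.5 & 6.0 & 14 & 32\\
\hline
\end{tabular}
\end{table}

For comparison, the infinite-memory GL rendering of $B_1s^{1/2}$ at its own passivity limit has mismatch about $0.09$ at 10~Hz, largely because the device damping is not compensated. The price of the gain is paid above the band. There, $P_*$ is lossless and resonant, and it does not follow the material. A task in which higher frequencies matter needs a larger $\Omega$, and Theorem~\ref{thm:exact} gives the cost.

\section{Conclusions}

We determined the least device damping with which an LTI virtual environment can passively render the FO-SLS model to a given mismatch on a given band, together with the unique optimal discretization. The GL bound of~\cite{GTP} is the zero-error endpoint of this trade-off. For all materials with completely monotone relaxation, the required damping is governed by $G(\sigma)$. Under fast sampling, the rate $\sigma$ is set by the band and the tolerance, and not by the sampling rate. Under the assumptions of Theorem~\ref{thm:nl}, nonlinear algorithms obey the same law up to a constant.

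The analysis concerns bilateral contact with an ideal mass--damper device. It does not cover quantization, computational delay or actuator dynamics. The proposed renderers have not been tested on hardware, and suitable values of $\Omega$ and $\eps$ for palpation would have to come from perceptual experiments such as those of~\cite{GTP}.

\end{document}
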